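\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{props}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On Known-Plaintext Attacks to Compressed Sensing:\\ Counting the Candidate Solutions for All Ciphertexts at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When compressed sensing with an antipodal matrix is used as a cipher, a known-plaintext attack on one matrix row is a subset-sum problem with $n$ weights in $\{1,\dots,L\}$. Cambareri, Mangia, Pareschi, Rovatti and Setti estimated its number of solutions on average over both the plaintext and the row. We remove both averages. For every $L\ge2$, with high probability over the plaintext, the number $N$ of solutions and its saddle-point approximation $\Lambda$ satisfy
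$|N-\Lambda|=O(\Lambda/n+\sqrt{n\Lambda}+n)$
simultaneously for all ciphertexts outside arbitrarily thin margins at the ends of their range. No margins are needed when $L$ is exponential in $n$. Thus $N\sim\Lambda$ wherever $\Lambda/n\to\infty$. This condition is optimal up to a factor $\log n$: some rows are uniquely determined by their ciphertext even though $\Lambda$ has order $n/\log n$.

The estimate also holds for class-upgrade attacks, in which the cardinality of the subset is prescribed. As applications, we find the asymptotic probability that an eavesdropper guesses a row, and we close the gap in the phase diagram of constrained integer partitioning left open by Borgs, Chayes, Mertens and Pittel.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper studies how much one plaintext-ciphertext pair reveals about the secret matrix of a Compressed Sensing (CS) encoder. Such an encoder maps a signal to a short vector of linear measurements, and keeping the matrix secret protects the signal at almost no cost. In a Known-Plaintext Attack (KPA), the adversary holds a signal and its measurements and tries to infer the matrix.

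For matrices with entries $\pm1$, Cambareri \emph{et al.} \cite{CMPRS} identified the attack on each row with a Subset-Sum Problem (SSP). Their main theorem concerns $n$ plaintext magnitudes drawn uniformly from $\{1,\dots,L\}$ and a uniformly drawn row. It gives the expected number of candidate rows, for large $n$, as
\begin{equation}\label{eq:S}
\cS=\frac{2^n}{L}\sqrt{\frac{3}{\pi n}} .
\end{equation}

An expectation gives no guarantee for the plaintext and the row actually in use. It is also insensitive to atypical ciphertexts, although these dominate the attacker's probability of success (Section~\ref{sec:guess}). We therefore ask whether, for one typical plaintext, the number of candidates can be predicted for all ciphertexts at once. We show that it can as soon as the prediction is much larger than $n$, and that this fails when the prediction has order $n/\log n$.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:kpa} states the results for an eavesdropper and for a second-class receiver. Section~\ref{sec:ex} recovers \eqref{eq:S} and gives the two applications. The proofs are in the Appendices.

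\subsection{Relation to Prior Work}
The derivation of \eqref{eq:S} rests on a saddle-point formula of Sasamoto, Toyoizumi and Nishimori \cite{STN}. They obtained it for fixed $L$, and predicted on statistical mechanics grounds that it remains valid for exponentially large $L$ as long as it gives exponentially many solutions. Our Theorems~\ref{thm:eve} and~\ref{thm:steve} prove this prediction, uniformly in the target. Other analyses of CS-based ciphers treat chosen plaintexts \cite{ZWZZ,CY}. In particular, a plaintext made of powers of two reveals every row \cite{ZWZZ}, so some assumption on the plaintext is needed.

The closest rigorous counts treat one target at a time. Borgs, Chayes and Pittel \cite{BCP} found the transition and the limit laws at the centre of the range. Chen \emph{et al.} \cite{CJRS} studied the existence of solutions at a prescribed offset $o(nL)$ from the centre. Borgs, Chayes, Mertens and Pittel \cite{BCMP} treated a cardinality constraint far from its typical value. They proved the saddle-point formula for $n^{-1}\log_2L$ below a curve $\kappa_-$, and the absence of solutions above a higher curve $\kappa_c$. To our knowledge the region between the curves has remained open. Lueker \cite{Lueker} approximated all targets in a central interval at once, but gave neither counts nor the optimal density.

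More is known for sums in a finite group, where all targets are alike. Erd\H{o}s and Hall proved simultaneous equidistribution \cite{EH76} and a Poisson law \cite{EH78}. Jaber, Kumar and Zuckerman \cite{JKZ} bounded the loads of linear hashing by means of an exponential potential. Lemma~\ref{lem:hash} adapts their argument, and the idea of tracking such a potential while one random vector is added at a time comes from their paper. The proof of Theorem~\ref{thm:sharp} follows the scheme of Poisson estimates and a second moment used in groups by Ma and Tang \cite{MT}. Part of Lemma~\ref{lem:generic} is an elementary analogue of Odlyzko's theorem on random subspaces \cite{Odl}.

Over the integers the counts vary exponentially with the target, and there is no translation invariance to exploit. We handle this by conditioning on the leading digits of the weights, and by applying a truncated potential to the difference between the count and a smoothed version of it.

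\section{Encryption by Compressed Sensing}\label{sec:model}
\subsection{A Brief Review of the Scheme}
Each row $A\in\{-1,1\}^n$ of the encoding matrix maps a plaintext $x\in\Z^n$ to a ciphertext entry $y=A\cdot x$. A matrix is used only once, so the attacker has one pair $(x,y)$ per row. The eavesdropper, Eve, knows nothing else. In the two-class scheme of \cite{multiclass}, a second-class receiver, Steve, also knows a row $A^{(0)}$ from which $A$ arises by flipping some signs. As in \cite{CMPRS}, he is given the number $\nu$ of flips. A \emph{candidate} is a row consistent with all that the attacker knows.

\subsection{Signal Models and Assumptions}
Throughout, $L\ge2$ may depend on $n$ in any way. The weights $u_1,\dots,u_n$ are independent and uniform on $\{1,\dots,L\}$, and $U=\sum_lu_l$. Logarithms are natural unless a base is shown.

\begin{defn}[Subset-sum counts]
For $d=1$ put $g_l=u_l$, and for $d=2$ put $g_l=(u_l,1)$. The number of \emph{solutions} for a target $v\in\Z^d$ is
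\[
N(v)=\#\Big\{b\in\{0,1\}^n:\ \sum_l b_lg_l=v\Big\}.
\]
A tilde denotes division of the first coordinate by $L$. We call $v$ \emph{$\eta$-interior} if the Euclidean ball with centre $\tilde v$ and radius $\eta n$ lies in $\mathcal Z=\{\sum_lt_l\tilde g_l:t\in[0,1]^n\}$.
\end{defn}

For $a\in\R^d$ let
\[
\Psi_v(a)=a\cdot\tilde v+\sum_{l=1}^n\log\big(1+e^{-a\cdot\tilde g_l}\big).
\]
If $v$ is $\eta$-interior, then $\Psi_v$ is strictly convex, $\Psi_v(0)=n\log2$, and
$\Psi_v(a)\ge\max_{z\in\mathcal Z}a\cdot(\tilde v-z)\ge\eta n|a|$.
Hence $\Psi_v$ has a unique minimiser $a_v$, and $|a_v|\le1/\eta$.

\begin{defn}[Predicted count]
For $\tilde v$ in the interior of $\mathcal Z$, put
\[
\Lambda(v)=\frac{e^{\Psi_v(a_v)}}{L\sqrt{\det\big(2\pi\nabla^2\Psi_v(a_v)\big)}} .
\]
\end{defn}
This is formula (3.9) of \cite{STN} for $d=1$, and formula (5.8) there for $d=2$. It is computed from the known weights by convex minimisation in at most two variables.

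\section{Known-Plaintext Attacks}\label{sec:kpa}
\subsection{Eavesdropper's Known-Plaintext Attack}
\begin{props}[Eve's KPA \cite{CMPRS}]
Let $d=1$ and $|x_l|=u_l$ for all $l$. Then Eve has exactly $N(v)$ candidates, where $v=(y+U)/2$.
\end{props}
This follows from the substitution $A_l\,\mathrm{sign}(x_l)=2b_l-1$. The target is $\eta$-interior exactly when $|y|\le\|x\|_1-2\eta nL$. Our main result is the following.

\begin{theorem}[Number of solutions for Eve's KPA, for all ciphertexts]\label{thm:eve}
Let $d=1$, $0<\eta<1$ and $\alpha>0$. There is $C=C(\eta,\alpha)$ such that, for all $n$ and all $L\ge2$, with probability at least $1-Cn^{-\alpha}$,
\begin{equation}\label{eq:main}
|N(v)-\Lambda(v)|\le C\Big(\frac{\Lambda(v)}{n}+\sqrt{n\Lambda(v)}+n\Big)
\end{equation}
holds simultaneously for all $\eta$-interior $v\in\Z$. If $L\ge e^{7\sqrt\eta\,n}$, the same is true simultaneously for all integers $0<v<U$.
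\end{theorem}

The proof occupies Appendices~\ref{app:smooth}--\ref{app:main}. The exceptional event depends only on the plaintext magnitudes. Thus \eqref{eq:main} covers all rows of the matrix together, even if they are biased or depend on the plaintext. Since $\eta$ is arbitrary, the last assertion applies whenever $L\ge2^{\kappa n}$ for a fixed $\kappa>0$.

By \eqref{eq:main}, $N/\Lambda\to1$ uniformly wherever $\Lambda/n\to\infty$, and the relative error is $O(1/n)$ once $\Lambda\ge n^3$. The weaker condition $\Lambda\to\infty$ does not suffice.

\begin{theorem}[Rows identified by a single pair]\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. Suppose that $d=1$ and $1\le\cS\le cn/\log n$. Then, with probability tending to one, some $v$ with $|2v-U|\le L$ satisfies
\[
N(v)=1,\qquad \Lambda(v)=(\sqrt2+o(1))\,\cS .
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. In terms of word length, the formula holds for all ciphertexts of typical size $|y|=O(L\sqrt n)$ if $n-\frac32\log_2n-\log_2L\to\infty$. It fails at $\log_2L=n-\frac32\log_2n+\log_2\log n+O(1)$. We do not determine the transition inside this window of $\log_2\log n$ bits.

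\subsection{Class-Upgrade Known-Plaintext Attack}
Let the entries of $x$ be independent and uniform on $\{-L_0,\dots,L_0\}$, and let $A^{(0)}$ be fixed. The next reduction is that of \cite{CMPRS}, with the weights shifted by one.

\begin{props}[Steve's KPA \cite{CMPRS}]
Let $d=2$, $L=2L_0+1$ and $u_l=L_0+1-A^{(0)}_lx_l$. Then Steve has exactly $N(v)$ candidates, where
$v=\big(\tfrac12(y-A^{(0)}\cdot x)+(L_0+1)\nu,\ \nu\big)$.
\end{props}
Here $b_l=1$ marks a flipped entry, so that $y-A^{(0)}\cdot x=-2\sum_lb_lA^{(0)}_lx_l$.

\begin{theorem}[Number of solutions for Steve's KPA, for all ciphertexts]\label{thm:steve}
Let $d=2$, $0<\eta<1$ and $\alpha>0$. There is $C=C(\eta,\alpha)$ such that, for all $n$ and all $L\ge2$, with probability at least $1-Cn^{-\alpha}$, \eqref{eq:main} holds simultaneously for all $\eta$-interior $v\in\Z^2$.
\end{theorem}

This is proved together with Theorem~\ref{thm:eve}. It is uniform in the number of flips as well as in the ciphertext, and it assumes nothing about the distribution of the flipped positions.

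\section{Examples}\label{sec:ex}
The corollaries of this section are proved in Appendix~\ref{app:cor}.

\subsection{Uniformly Drawn Rows}
We first check that Theorem~\ref{thm:eve} contains the main theorem of \cite{CMPRS}.

\begin{corollary}\label{cor:mean}
Suppose that $\cS/n\to\infty$ and that the row is uniform and independent of $x$. Let $N$ be Eve's number of candidates, and put
\[
\cS'=2^n\sqrt{\frac{6}{\pi n(L+1)(2L+1)}} .
\]
Then $\E N\sim\cS'$, and $N/\cS'$ converges in law to $\sqrt2\,e^{-G^2/2}$, where $G$ is standard normal.
\end{corollary}
For $L\to\infty$ this gives \eqref{eq:S}. For fixed $L$ it slightly corrects the constant.

\subsection{Probability of a Correct Guess}\label{sec:guess}
For a uniform row all candidates are equally likely. Given $x$, Eve's best guess therefore succeeds with probability
\[
p_{\rm Eve}=\sum_{v:N(v)\ge1}\frac{N(v)}{2^n}\cdot\frac1{N(v)}=2^{-n}\,\#\{v:N(v)\ge1\}.
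\]
Every attainable ciphertext contributes equally, however rare it is. For $0<\tau\le\frac14$ define
\[
\kappa_1(\tau)=\frac1{\log2}\min_a\Big[a\tau+\int_0^1\log(1+e^{-at})\,dt\Big].
\]
This function increases strictly from $0$ to $1$. Let $\kappa\mapsto\tau_\kappa$ be its inverse, with $\tau_0=0$.

\begin{corollary}\label{cor:guess}
If $L\to\infty$ and $n^{-1}\log_2L\to\kappa\in[0,1)$, then, in probability,
\[
p_{\rm Eve}=\Big(\frac12-2\tau_\kappa+o(1)\Big)\frac{nL}{2^n}.
\]
\end{corollary}
The key lifetime in \cite{CMPRS} is computed from the estimate $p_{\rm Eve}\approx1/\cS$. The true value is larger by a factor asymptotic to $(\frac12-2\tau_\kappa)\sqrt{3n/\pi}$. For $\kappa=0$ and $n=4096$, this expression is about $31$.

\subsection{Constrained Integer Partitioning}
Split the weights into two parts of sizes $\nu$ and $n-\nu$, where $2\nu/n-1\to\omega\in[0,\sqrt2-1)$. The \emph{discrepancy} is the absolute difference of the two sums, and the partition is \emph{perfect} if its discrepancy is at most one. The upper curve of \cite{BCMP} is
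\[
\kappa_c(\omega)=\frac1{\log2}\min_{\zeta,\xi}\Big[\omega\xi+\int_0^1\log\big(2\cosh(\zeta t+\xi)\big)\,dt\Big].
\]

\begin{corollary}\label{cor:part}
Let $n^{-1}\log_2L\to\kappa\in(0,\infty)$. With probability tending to one:
\begin{enumerate}
\item[(i)] if $\kappa<\kappa_c(\omega)$, there are $2^{(\kappa_c(\omega)-\kappa+o(1))n}$ perfect partitions;
\item[(ii)] if $\kappa>\kappa_c(\omega)$, the least discrepancy is $2^{(\kappa-\kappa_c(\omega)+o(1))n}$.
\end{enumerate}
\end{corollary}
Part (i) was known for $\kappa<\kappa_-(\omega)$ \cite[Theorem B]{BCMP}. The lower bound in (ii) is contained in \cite[Theorem C(a)]{BCMP}, and the matching upper bound was conjectured in \cite[Remark 2.2]{BCMP}. Hence the perfect and hard phases meet along the single curve $\kappa_c$.

\section{Conclusion}
For a typical plaintext, one explicit formula gives the number of candidate rows for all interior ciphertexts at once, for both attackers and at every word length, provided that its value is much larger than $n$. For Eve this proviso is necessary up to a factor $\log n$, and removing that factor is left open. Like the counts of \cite{CMPRS}, ours range over all antipodal rows. They do not address attacks on the generator that produces the rows.

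\appendices
\section{The Smoothed Count}\label{app:smooth}
We treat $d=1$ and $d=2$ together. We may assume that $n$ is large, since Theorems~\ref{thm:eve} and~\ref{thm:steve} are vacuous when $Cn^{-\alpha}\ge1$. Constants $c,C>0$ depend only on $\eta$, and from Appendix~\ref{app:main} on also on $\alpha$. They never depend on $L$.

Put $R=1/\eta$ and $\rho=1/(1+e^{2R})$. For $|a|\le R$ and $j\le n$ define
\[
p_l=\frac1{1+e^{a\cdot\tilde g_l}}\in[\rho,1-\rho],\qquad
Z_j=\prod_{l\le j}(1+e^{-a\cdot\tilde g_l}),\qquad
W_j(v)=W_j^a(v)=\frac{Z_je^{a\cdot\tilde v}}{Ln^{d/2}} .
\]
Let $N_j$ be the count formed with the first $j$ weights. The product law on $\{0,1\}^j$ with means $p_l$ gives each solution for the target $v$ the mass
\begin{equation}\label{eq:mass}
1/\big(Ln^{d/2}W_j(v)\big).
\end{equation}

Let $\gamma=\min(c_1/7,c_2,1/10)$, where $c_1$ and $c_2$ depend only on $\rho$ and come from the proofs of Lemmas~\ref{lem:smooth} and~\ref{lem:generic}. Put
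\[
H=\lceil Le^{-\gamma n}\rceil,\qquad K(h)=\frac1H\Big(1-\frac{|h|}H\Big)_+,\qquad
\bar N_j(v)=\sum_{h\in\Z}K(h)N_j(v-h),
\]
where $v-h$ means that $h$ is subtracted from the first coordinate. The kernel $K$ is a probability distribution on the integers $|h|\le H-1$. Its transform $\hat K(t)=\sum_hK(h)e^{2\pi iht}$ takes values in $[0,1]$ and has integral $1/H$ over a period.

Each of $f=N,\bar N,W$ satisfies
\begin{equation}\label{eq:rec}
f_j(v)=f_{j-1}(v)+f_{j-1}(v-g_j).
\end{equation}
For $f=W$, the two terms on the right equal $(1-p_j)W_j(v)$ and $p_jW_j(v)$.

\begin{lemma}\label{lem:smooth}
There is an event $\cG$ with $\Pro(\cG^c)\le e^{-4\gamma n}$ on which:
\begin{enumerate}
\item[(i)] $\sum_{l\le n/2}\tilde g_l\tilde g_l^{T}\succeq(n/100)I$;
\item[(ii)] $\bar N_j(v)\le CW_j^a(v)$ for all $|a|\le R$, $n/2\le j\le n$ and $v\in\Z^d$;
\item[(iii)] every $\eta$-interior $v$ satisfies $\bar N_n(v)=(1+O(1/n))\Lambda(v)$ and $W_n^{a_v}(v)\le C\Lambda(v)$.
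\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_j(t)=\prod_{l\le j}(1-p_l+p_le^{2\pi it\cdot g_l})$. By \eqref{eq:mass}, Fourier inversion and $(H-1)/L\le e^{-\gamma n}$,
\begin{equation}\label{eq:four}
\bar N_j(v)=(1+O(e^{-\gamma n}))\,Ln^{d/2}W_j(v)\int_{[-1/2,1/2]^d}\hat K(t_1)\chi_j(t)e^{-2\pi it\cdot v}\,dt .
\end{equation}
Since $|1-p+pe^{2\pi iz}|^2=1-4p(1-p)\sin^2\pi z$, all the relevant $a$ and $j$ satisfy
\[
|\chi_j(t)|\le\Xi(t):=\exp\Big(-\rho\sum_{l\le n/2}\sin^2(\pi t\cdot g_l)\Big).
\]
Let $\mathfrak M$ be the box $|t_1|\le1/(4L)$, with the further condition $|t_2|\le1/4$ if $d=2$.

Suppose $t\notin\mathfrak M$. If $|t_1|\ge1/(8L)$, then
\[
|\E e^{2\pi it_1u_l}|=\frac{|\sin\pi Lt_1|}{L|\sin\pi t_1|}\le\cos\frac\pi{16},
\]
because this ratio decreases on $[0,1/L]$ and is at most $1/2$ beyond $1/L$. Otherwise $d=2$ and $1/8\le|t\cdot g_l|\le5/8$. In both cases $\E\sin^2(\pi t\cdot g_l)\ge c$. Hence $\E\Xi(t)\le e^{-c_1n}$ for some $c_1>0$.

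Next, $\mathrm{Var}(u_l/L)\ge1/16$ gives $\E\tilde g_l\tilde g_l^T\succeq I/32$. By Hoeffding's inequality, (i) fails with probability at most $e^{-c_1n}$, after decreasing $c_1$. Let $\cG$ be the event that (i) holds and $\int_{\mathfrak M^c}\hat K\,\Xi\le e^{-\gamma n}/L$. This integral has mean at most $e^{-c_1n}/H$. Markov's inequality gives
$\Pro(\cG^c)\le e^{-c_1n}+e^{(2\gamma-c_1)n}\le e^{-4\gamma n}$.

Work on $\cG$, and let $s$ be $t$ with its first coordinate multiplied by $L$. On $\mathfrak M$ we have $|t\cdot g_l|\le1/2$, so (i) gives $\Xi(t)\le e^{-cn|s|^2}$. The integral in \eqref{eq:four} is therefore $O(L^{-1}n^{-d/2})$, which proves (ii).

For (iii) take $j=n$ and $a=a_v$, so that $\sum_lp_lg_l=v$. The matrix $V=\nabla^2\Psi_v(a_v)=\sum_lp_l(1-p_l)\tilde g_l\tilde g_l^T$ satisfies $cnI\preceq V\preceq nI$. This gives $W_n(v)\le C\Lambda(v)$. For $|s|\le n^{-2/5}$ we have $\hat K(t_1)=1+O(e^{-\gamma n})$ and, by Taylor expansion,
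\[
\chi_n(t)e^{-2\pi it\cdot v}=e^{-2\pi^2s^TVs}\big(1+iP_3(s)+O(n|s|^4+n^2|s|^6)\big),
\]
where $P_3(s)=O(n|s|^3)$ is a homogeneous cubic. The cubic integrates to zero, and the rest of $\mathfrak M$ contributes $O(e^{-cn^{1/5}}/L)$. So the integral in \eqref{eq:four} equals $(1+O(1/n))/\big(L\sqrt{\det(2\pi V)}\big)$.
\end{proof}

\section{Tuples of Solutions}\label{app:tuples}
In this Appendix $e^{\gamma n}<L\le4^n$. Put $Q=\lfloor L/n^2\rfloor$, so that $H/Q\le4n^2e^{-\gamma n}$. Cut $\{1,\dots,L\}$ into $n^2$ intervals of $Q$ integers and a remainder of fewer than $n^2$ integers. The \emph{coarse data} record the piece that contains each weight. We write $\Pro^*$ and $\E^*$ for conditioning on them.

Call the coarse data \emph{good} if no weight lies in the remainder and $\Pro^*(\cG^c)\le e^{-2\gamma n}$. They are good with probability at least $1-2n^3e^{-\gamma n}$. Fix good coarse data. The weights are then independent and uniform on intervals of $Q$ integers, whose left endpoints we denote by $u_l^*$.

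Fix $|a|\le R$, $n/2\le j\le n$ and $v\in\Z^d$, and here let $u=(u_1,\dots,u_j)$. Let $w$ be $W_j(v)$ computed with $u^*$ in place of $u$. Let $\pi$ be the product law with means $p_l$, also computed with $u^*$. Since $|u_l-u_l^*|\le L/n^2$, this replacement changes $W_j(v)$ and all masses by factors $1+O(1/n)$. Put $\Omega=n^4(1+w)$.

Let $\cB$ be the set of nonzero $b\in\{0,1\}^j$ with $|b\cdot u^*-v_1|\le L$ and, if $d=2$, with $\sum_lb_l=v_2$. It contains every nonzero solution for each target $v-h$ with $|h|\le H$. Every $b\in\cB$ has $\pi(b)\ge e^{-R}/(Ln^{d/2}w)\ge1/(Q\Omega)$. Therefore
\begin{equation}\label{eq:count}
|\mathcal F|\le(Q\Omega)^r\,\pi^{\otimes r}(\mathcal F)\qquad\text{for all }\mathcal F\subseteq\cB^r .
\end{equation}

We view an $r$-tuple $(b^1,\dots,b^r)$ as an $r\times j$ matrix $B$. If $B$ has rank $s$, then $\Pro^*(Bu=z)\le Q^{-s}$ for every $z$, and its row space contains at most $2^s$ binary vectors. Both facts follow by selecting $s$ independent columns.

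Fix disjoint sets $J_1,J_2$ of $\lceil n/5\rceil$ column indices. Call $B$ \emph{generic} if the columns in each of $J_1$ and $J_2$ generate the group $\Z^r$, and the real row space contains no binary vector except zero and the rows.

\begin{lemma}\label{lem:generic}
There is $c_2>0$, depending only on $\rho$, such that the following hold for $1\le r\le r_0:=c_2n/\log n$.
\begin{enumerate}
\item[(i)] The non-generic matrices have $\pi^{\otimes r}$-measure at most $e^{-c_2n}$.
\item[(ii)] If $B$ is generic and $z,z'\in\Z^r$, then
$|\Pro^*(Bu=z)-\Pro^*(Bu=z')|\le n^{5r}\|z-z'\|_\infty\,Q^{-r-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The entries of $B$ are independent, with means in $[\rho,1-\rho]$. A proper subgroup of $\Z^r$, or a proper subspace of $\R^r$, misses some unit vector $\mathbf e_i$. Conditioning on all entries of a column except the $i$th shows that the column lies outside that subgroup or subspace with probability at least $\rho$.

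Expose the columns in $J_1$ one by one. Until they span $\R^r$, each raises the rank with probability at least $\rho$. Once they span, they generate a subgroup of index at most $r!$. While this index exceeds one, each new column at least halves it with probability at least $\rho$. So $r+\log_2r!\le2r\log_2n$ successes suffice. For small $c_2$ this is at most $\rho n/10$, and Chernoff's bound makes the failure probability $e^{-cn}$. The same applies to $J_2$.

Now condition on columns in $J_1$ of rank $r$. At most $2^r$ vectors $\xi\in\R^r$ make $\xi^TB$ binary on $J_1$. Fix such a $\xi$ outside $\{0,\mathbf e_1,\dots,\mathbf e_r\}$. Its product with a fresh column lies outside $\{0,1\}$ with probability at least $\rho^2$. This is clear if $\xi$ has only one nonzero entry. Otherwise, varying two entries of the column at which $\xi$ is nonzero produces at least three values. Hence the probability that some such $\xi^TB$ is also binary on $J_2$ is at most $2^r(1-\rho^2)^{n/5}$. Decreasing $c_2$ gives (i).

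(ii) Choose a nonsingular $r\times r$ submatrix $B_0$ within $J_1$, and let $D_0=|\det B_0|\le r!$. Take an integer vector $q$ supported on $J_1$ with $Bq=\mathbf e_i$. Since $D_0\Z^r\subseteq B_0\Z^r$, we may reduce its entries outside $B_0$ modulo $D_0$ and compensate in the others. Cramer's rule then gives $\|q\|_1\le n\,r!\,(1+nD_0)\le2n^{2r+2}$. Combining these vectors, we obtain an integer $q$ supported on $J_1$ with $Bq=z-z'$ and $\|q\|_1\le n^{5r}\|z-z'\|_\infty$.

We have $\Pro^*(Bu=z')=\Pro^*(B(u+q)=z)$. The shift by $q$ changes the law of the coordinates in $J_1$ by at most $\|q\|_1/Q$ in total variation. For any fixed values of those coordinates, the equation $Bu=z$ has probability in $[0,Q^{-r}]$, because the columns in $J_2$ have rank $r$. This proves (ii).
\end{proof}

For $r\le r_0$ and $h\in\Z^r$ with $\|h\|_\infty\le H$, define
\[
F_r(h)=\sum_{B\in\cB^r,\ \mathrm{rank}\,B=r}\Pro^*\big(b^i\cdot u=v_1-h_i\text{ for all }i\big).
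\]
By \eqref{eq:count} and Lemma~\ref{lem:generic}(i),
\begin{equation}\label{eq:nongen}
\text{non-generic matrices contribute at most }\Omega^re^{-\gamma n}\text{ to }F_r(h).
\end{equation}
Applying Lemma~\ref{lem:generic}(ii) to the other matrices gives
\begin{equation}\label{eq:flat}
|F_r(h)-F_r(0)|\le\Omega^r\big(n^{5r}H/Q+e^{-\gamma n}\big)\le\big(n^{12}(1+w)\big)^re^{-\gamma n}.
\end{equation}

To evaluate $F_r(0)$, consider $M=\sum_{b\in\cB}K(v_1-b\cdot u)\le\bar N_j(v)$. For any $r\ge1$, the tuples of rank $s$ contribute at most $\binom rs\Omega^s(2^r/H)^{r-s}$ to $\E^*M^r$. Indeed, there are at most $\binom rs(Q\Omega)^s$ choices for a basis and its positions, and the product of its $K$-factors has mean at most $Q^{-s}$. Each other row has at most $2^r$ choices, and $K\le1/H$. Consequently $\E^*M^r\le(\Omega+2^r/H)^r$, and for $r\le r_0$
\begin{equation}\label{eq:M}
0\le\E^*M^r-\sum_hF_r(h)\prod_{i=1}^rK(h_i)\le(\Omega+2^r/H)^r-\Omega^r .
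\end{equation}
By the Cauchy--Schwarz inequality and goodness,
\begin{equation}\label{eq:bad}
\E^*[M^r\one_{\cG^c}]\le(\Omega+4^r/H)^re^{-\gamma n}.
\end{equation}

\begin{lemma}\label{lem:moderate}
There is $C_0\ge1$ such that, for fixed $a,j,v$ as above, $1\le k\le n^{1/4}$ and $1/n\le\varepsilon\le1$,
\[
\Pro\big(|N_j(v)-\bar N_j(v)|>\varepsilon W_j(v)+C_0k/\varepsilon\big)\le e^{-k}.
\]
\end{lemma}

\begin{proof}
Condition on good coarse data, and let $m$ be an even integer in $[k+1,k+3]$. Put $f=\one_{\{0\}}-K$ and $D=\sum_{b\in\cB}f(v_1-b\cdot u)$. Only the zero vector has been omitted, so $D$ differs from $N_j(v)-\bar N_j(v)$ by at most one.

Call a quantity \emph{negligible} if its absolute value is at most $e^{-\gamma n+O(\sqrt n)}(1+w)^m$. Note that $m^2+m\log n=O(\sqrt n)$. For $r\le m$, define $F'_r(h)$ like $F_r(h)$, but summing over all tuples of distinct vectors. If such a tuple has rank $s<r$, any basis chosen from it is non-generic. So \eqref{eq:nongen} gives
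\[
0\le F'_r(h)-F_r(h)\le\sum_{1\le s<r}\binom rs2^{sr}\Omega^se^{-\gamma n}.
\]
With \eqref{eq:flat}, this shows that $F'_r(h)-F_r(0)$ is negligible. Also $M\le Cw$ on $\cG$. Hence, by \eqref{eq:flat}--\eqref{eq:bad}, $F_r(0)$ is at most $(Cw)^r$ plus a negligible term.

Expand $\E^*D^m$ according to which of the $m$ vectors coincide. A partition into blocks of sizes $m_1,\dots,m_r$ contributes $\sum_hF'_r(h)\prod_if(h_i)^{m_i}$. Since $\sum_{t}|f(t)|^{m_i}\le2$, this equals $F_r(0)\prod_i\sum_tf(t)^{m_i}$ up to a negligible term. The product vanishes if some $m_i=1$, so only $r\le m/2$ remains. There are at most $r^m/r!\le e^rm^{m-r}$ partitions into $r$ blocks. Thus
\[
\E^*D^m\le\sum_{r\le m/2}m^{m-r}(Cw)^r+e^{-\gamma n/2}(1+w)^m .
\]
As $m^{m-r}w^r\le(\sqrt{mw}+m)^m$ for $r\le m/2$, we obtain
\[
(\E^*D^m)^{1/m}\le C(\sqrt{kw}+k)+e^{-\sqrt n}w .
\]
By Markov's inequality, $|D|$ exceeds $e$ times this bound with probability at most $e^{-k-1}$. The lemma follows from $w\le2W_j(v)$ and the arithmetic-geometric mean inequality, after adding the probability that the coarse data are not good.
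\end{proof}

\section{Proofs of Theorems \ref{thm:eve} and \ref{thm:steve}}\label{app:main}
Lemma~\ref{lem:moderate} is too weak for a union bound over exponentially many targets. We strengthen it by following an exponential potential through the last $O(\log n)$ steps of \eqref{eq:rec}. The next lemma, adapted from \cite{JKZ}, supplies the initial value.

\begin{lemma}\label{lem:hash}
Let $z_1,\dots,z_j$ be independent and uniform in $\Z/Q\Z$, let $\mathcal A\subseteq\{0,1\}^j$ be fixed, and let $\vartheta>0$. Put $\mathcal L_{\mathcal A}(t)=\#\{b\in\mathcal A:b\cdot z=t\}$ and $\Phi(\mathcal A)=Q^{-1}\sum_te^{\vartheta\mathcal L_{\mathcal A}(t)}\ge1$. Then
$\E\log\Phi(\mathcal A)\le|\mathcal A|(e^\vartheta-1)/Q$.
\end{lemma}
\begin{proof}
For $j=0$ this follows from $\log(1+t)\le t$. For $j\ge1$, split $\mathcal A$ by its last bit into $\mathcal A_0,\mathcal A_1\subseteq\{0,1\}^{j-1}$. Then $\mathcal L_{\mathcal A}(t)=\mathcal L_{\mathcal A_0}(t)+\mathcal L_{\mathcal A_1}(t-z_j)$, so the mean of $\Phi(\mathcal A)$ over $z_j$ is $\Phi(\mathcal A_0)\Phi(\mathcal A_1)$. Apply Jensen's inequality and induction.
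\end{proof}

\begin{props}\label{prop:env}
With probability at least $1-Cn^{-\alpha}$, all $|a|\le R$ and $v\in\Z^d$ satisfy
\begin{equation}\label{eq:env}
|N_n(v)-\bar N_n(v)|\le C\big(W/n+\sqrt{nW}+n\big),\qquad W=W_n^a(v).
\end{equation}
\end{props}

\begin{proof}
If $L\le e^{\gamma n}$, then $H=1$ and $N_n=\bar N_n$. If $L>4^n$, all subset sums are distinct except with probability $3^n/L$, and then $N_n,\bar N_n\le1$. So assume $e^{\gamma n}<L\le4^n$.

\emph{Step 1: the potential.} Choose a constant $C_1\ge1$ so large that $\ell=\lceil C_1\log n\rceil$ satisfies $\delta:=n^2(1-\rho)^\ell\le n^{-\alpha-8}$. Put
\[
j_0=n-\ell,\qquad\lambda=e^{1/(5C_1)}\in(1,2),\qquad k_j=\lambda^{n-j}\log^2n\quad(j_0\le j\le n).
\]
Choose a constant $\beta$ with $(\beta-2)\lambda\ge\beta+1$, and let $\beta'=\beta+7$. Since $k_{j_0}\le2n^{1/5}\log^2n$, we have $\beta'k_j\le n^{1/4}$ for all these $j$.

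Fix deterministic parameters $|a|\le R$, $1/n\le\varepsilon\le1$ and $0<\theta\le\varepsilon/(C_0\beta')$. Define
\[
Y_j(v)=\theta\big(|N_j(v)-\bar N_j(v)|-\varepsilon W_j(v)\big)_+\,\one\big\{\theta W_j(v)\le n^2(1-\rho)^{n-j}\big\}.
\]
This function depends only on $u_1,\dots,u_j$. It vanishes outside the set $\cX$ of integer points with $-L\le v_1\le(n+1)L$ and, if $d=2$, $0\le v_2\le n$. Note that $|\cX|\le n^3L$.

If the indicator equals one at $(j,v)$, it also equals one at $(j-1,v)$ and at $(j-1,v-g_j)$. Hence \eqref{eq:rec} gives
\begin{equation}\label{eq:sub}
Y_j(v)\le Y_{j-1}(v)+Y_{j-1}(v-g_j).
\end{equation}
Lemma~\ref{lem:moderate} with $k=\beta'k_j$ gives
\begin{equation}\label{eq:tail}
\Pro(Y_j(v)>k_j)\le e^{-\beta'k_j}.
\end{equation}
Put $G_j(v)=e^{Y_j(v)}\one\{Y_j(v)>k_j\}$ and $\phi_j=L^{-1}\sum_vG_j(v)$. We claim that, except with probability $O(n^{-\alpha-5})$,
\begin{equation}\label{eq:claim}
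\phi_j\le e^{-\beta k_j}\qquad(j_0\le j\le n).
\end{equation}

\emph{Step 2: the initial value.} Condition on good coarse data. The residues $u_l\bmod Q$ are then independent and uniform. With $\pi$ as in Appendix~\ref{app:tuples} for $j=j_0$, let
\[
\mathcal A=\{b\in\{0,1\}^{j_0}:\pi(b)\ge\theta/(2\delta Ln)\}.
\]
This set is determined by the coarse data, and $|\mathcal A|\le4\delta n^3Q/\theta$. By \eqref{eq:mass}, it contains every solution for every target with $\theta W_{j_0}(v)\le\delta$. Apply Lemma~\ref{lem:hash} with $\vartheta=\beta'\theta\le1$. By Markov's inequality, $\Phi(\mathcal A)\le e$ except with probability $8\beta'\delta n^3$.

On $\cG$, these targets have $\theta\bar N_{j_0}(v)\le C\delta$, and $Y_{j_0}$ vanishes at all other targets. So $\beta'Y_{j_0}(v)\le\vartheta\mathcal L_{\mathcal A}(v_1\bmod Q)+1$ for every $v$. At most $n^5$ points of $\cX$ share a residue $v_1\bmod Q$. Therefore
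\[
\sum_{v\in\cX}e^{\beta'Y_{j_0}(v)}\le e^2n^5Q\le n^4L,
\qquad\text{whence}\qquad
\phi_{j_0}\le n^4e^{-(\beta'-1)k_{j_0}}\le e^{-\beta k_{j_0}}.
\]

\emph{Step 3: induction.} We return to the unconditional law. Let $X_j=L^{-1}\sum_vG_{j-1}(v)G_{j-1}(v-g_j)$. Each value of $g_j$ has probability $1/L$, so $\E[X_j\mid u_1,\dots,u_{j-1}]\le\phi_{j-1}^2$. By Markov's inequality and \eqref{eq:tail}, except with probability $2\ell e^{-\log^2n}$, all $j_0<j\le n$ satisfy
\[
X_j\le e^{k_n}\phi_{j-1}^2,\qquad\#\{v:Y_j(v)>k_j\}\le n^3Le^{k_n-\beta'k_j}.
\]
Split the sum defining $\phi_j$ according to whether one, both or neither of the terms on the right of \eqref{eq:sub} exceed $k_{j-1}$. This gives
\[
\phi_j\le2e^{k_{j-1}}\phi_{j-1}+e^{k_n}\phi_{j-1}^2+n^3e^{2k_{j-1}+k_n-\beta'k_j}.
\]
Assume \eqref{eq:claim} for $j-1$. The first two terms sum to at most
\[
3e^{-(\beta-1)k_{j-1}}\le e^{-(\beta-2)\lambda k_j}\le e^{-(\beta+1)k_j}.
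\]
The third is at most $e^{(6-\beta')k_j}=e^{-(\beta+1)k_j}$. This proves \eqref{eq:claim}.

\emph{Step 4: choice of parameters.} Since $\phi_n\le1$, every $v$ has $Y_n(v)\le\max(k_n,\log L)\le2n$. That is,
\begin{equation}\label{eq:param}
|N_n(v)-\bar N_n(v)|\le\varepsilon W_n(v)+2n/\theta\qquad\text{whenever }\theta W_n(v)\le n^2 .
\end{equation}
It suffices to prove \eqref{eq:env} for $v\in\cX$. There $W_n^a(v)\le e^{Cn}$, and $\log W_n^a(v)$ is $Cn$-Lipschitz in $a$. So we may restrict $a$ to a $1/n$-net of the ball $|a|\le R$ with $O(n^2)$ points.

Let $\varepsilon$ and $\theta$ range over the admissible powers of two with $\theta\ge e^{-C'n}$, where $C'$ is large. There are at most $n^4$ triples $(a,\varepsilon,\theta)$, so \eqref{eq:param} holds for all of them with the required probability. Given $W=W_n^a(v)$, choose $\varepsilon$ within a factor two of $\max\{1/n,\min(1,\sqrt{n/W})\}$. Let $\theta$ be the largest power of two not exceeding $\min\{\varepsilon/(C_0\beta'),n^2/W\}$. The bound in \eqref{eq:param} is then at most $C(\varepsilon W+n/\varepsilon+W/n)$, which gives \eqref{eq:env}.
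\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:eve} and \ref{thm:steve}]
For $\eta$-interior $v$, apply Proposition~\ref{prop:env} with $a=a_v$, together with Lemma~\ref{lem:smooth}(iii).

It remains to treat the other targets when $d=1$ and $L\ge e^{7\sqrt\eta n}$. Both $N$ and $\Lambda$ are invariant under $v\mapsto U-v$, so assume $0<v\le U/2$ and $v<\eta nL$. For $a=\eta^{-1/2}\le R$ we have $\E Z_n\le(1+1/a)^n\le e^{\sqrt\eta n}$. Hence, except with exponentially small probability,
\[
Z_n\le e^{2\sqrt\eta n},\qquad\min_lu_l\ge e^{6\sqrt\eta n}.
\]
Then $\Psi_v(a_v)\le\Psi_v(a)\le3\sqrt\eta n$, and so $W_n^a(v)\le1$. Lemma~\ref{lem:smooth}(ii) and \eqref{eq:env} give $N(v)\le Cn$. At $a_v\ge0$ all $p_l\le1/2$, so
\[
L^2\Psi_v''(a_v)=\sum_lp_l(1-p_l)u_l^2\ge\tfrac12v\min_lu_l .
\]
Thus $\Lambda(v)\le1$, and \eqref{eq:main} follows.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
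Take $d=1$ and $\eta=1/300$. With $y=2v-U$,
\[
\Psi_v(a)=n\log2+\frac{ay}{2L}+\sum_l\log\cosh\frac{au_l}{2L}.
\]
On $\cG$ we have $U\ge\|u\|_2^2/L\ge nL/100$. Targets with $|y|\le Ln^{2/3}$ are then $\eta$-interior and have $a_v=O(|y|/(Ln))$. For these targets, Taylor expansion gives
\begin{equation}\label{eq:gauss}
\Lambda(v)=\frac{2^{n+1}}{\sqrt{2\pi}\,\|u\|_2}\exp\Big(-\frac{y^2}{2\|u\|_2^2}+O\Big(\frac{y^2}{L^2n^2}+\frac{y^4}{L^4n^3}\Big)\Big).
\end{equation}

Under the hypothesis of the theorem, Appendix~\ref{app:tuples} applies and $H\ge e^{n/2}$. Put $\mu=2^{n+1}/(\sqrt{2\pi}\|u^*\|_2)$. By the law of large numbers, $\mu/\cS\to\sqrt2$ in probability. We may therefore condition on good coarse data with $1\le\mu\le2\cS$.

Use Appendix~\ref{app:tuples} with $j=n$, $a=0$ and $v=\lfloor\frac12\sum_lu_l^*\rfloor$. Then $1+w\le n$. Also $v>H$, so the zero vector plays no role. On $\cG$, Lemma~\ref{lem:smooth}(iii) and \eqref{eq:gauss} give
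\begin{equation}\label{eq:Mmu}
M=\bar N_n(v)=\mu+O(\mu/n)=\mu+o(1).
\end{equation}
Let $k=\lfloor c_3n/\log n\rfloor$, with $c_3>0$ so small that $2k+4\le r_0$ and $n^{13(2k+4)}\le e^{\gamma n/2}$. By \eqref{eq:flat}--\eqref{eq:bad}, uniformly for $r\le k+2$ and $\|h\|_\infty\le H$,
\begin{equation}\label{eq:Fr}
F_r(h)=\E^*[M^r\one_\cG]+O(e^{-\gamma n/2}).
\end{equation}

Fix $q\in\{1,2\}$ and distinct $h_1,\dots,h_q\in\{1,\dots,H\}$. Call $b$ a solution if $b\cdot u$ equals one of the targets $v-h_i$. Let $I$ be the indicator that each of these targets has exactly one solution. Let $T_t$ count the $(q+t)$-tuples of distinct solutions whose $i$th member has sum $v-h_i$ for $i\le q$.

Put $P=\prod_iN(v-h_i)$ and $X=\sum_iN(v-h_i)-q$. Then $I=P\,\one\{X=0\}$ and $T_t/t!=P\binom Xt$. The Bonferroni inequalities give $|I-\sum_{t<k}(-1)^tT_t/t!|\le T_k/k!$.

Let $T'_t$ count only the linearly independent tuples among those counted by $T_t$. Let $\Theta$ count all independent, non-generic tuples of solutions whose length is between $1$ and $2k+4$. We claim that
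\begin{equation}\label{eq:bonf}
\Big|I-\sum_{t<k}\frac{(-1)^tT'_t}{t!}\Big|\le\frac{T'_k}{k!}+4\Theta .
\end{equation}
If every set of at most $k+2$ solutions is independent, then $T'_t=T_t$ for $t\le k$, and \eqref{eq:bonf} holds. Otherwise fix a dependent set $\mathcal D$ of at most $k+2$ solutions. Any independent tuple of at most $k+2$ solutions, including the empty one, extends by members of $\mathcal D$ to an independent tuple whose span contains $\mathcal D$. The extension omits some member of $\mathcal D$, so it is non-generic. It has the original tuple as a prefix. Thus $\Theta\ge1$ and $T'_t\le\Theta$ for $t\le k$, and the left side of \eqref{eq:bonf} is at most $(1+e)\Theta$.

By \eqref{eq:nongen}, $\E^*\Theta\le\sum_{r\le2k+4}(2\Omega)^re^{-\gamma n}\le e^{-\gamma n/2}$. Also, $\E^*T'_t$ is a sum of $q^t$ values of $F_{q+t}$. Take expectations in \eqref{eq:bonf}, and use \eqref{eq:Fr} and Taylor's formula for $e^{-qM}$. This gives
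\[
\E^*I=\E^*[M^qe^{-qM}\one_\cG]+O\Big(\E^*\Big[M^q\frac{(qM)^k}{k!}\one_\cG\Big]+e^{-\gamma n/2}\Big).
\]
Take $c=c_3/200$ in the theorem. Then $qM\le k/10$ on $\cG$, so $(qM)^k/k!\le(e/10)^k=o(e^{-qM})$. Moreover $\mu e^{-\mu}=e^{-o(n)}$. By \eqref{eq:Mmu}, uniformly in the $h_i$,
\[
\E^*I=(1+o(1))(\mu e^{-\mu})^q .
\]

The number of $h\in\{1,\dots,H\}$ with $N(v-h)=1$ therefore has mean $(1+o(1))H\mu e^{-\mu}\to\infty$. Its second moment is asymptotic to the square of its mean. By Chebyshev's inequality it is positive with probability tending to one. Each of these targets has $|y|\le nQ+2H+2\le L$, and \eqref{eq:gauss} gives the stated value of $\Lambda$. \qed

\section{Proofs on the Examples}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:mean}]
By the law of large numbers, $2^n/(\sqrt\pi\|u\|_2)=(1+o(1))\cS'$ in probability. By the central limit theorem, $y/\|u\|_2$ converges in law to $G$. Theorem~\ref{thm:eve} and \eqref{eq:gauss} give the limit law, whose mean is one.

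It remains to check uniform integrability. Apply Lemma~\ref{lem:smooth}(ii) and Proposition~\ref{prop:env} with $a=0$ and $\alpha=2$. Outside an event of probability $O(n^{-2})$, we get $N\le C\cS'$. No three vertices of the cube are collinear, so $\E(N-1)^2\le2^n/L+(2^n/L)^2=O(n\cS'^2)$. By the Cauchy--Schwarz inequality, the exceptional event contributes $O(\cS'/\sqrt n)$ to $\E N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:guess}]
For $0<\tau<1/4$ the minimiser $a(\tau)$ is positive, and $\kappa_1'(\tau)=a(\tau)/\log2$. Also $0\le\kappa_1(\tau)\le2\sqrt\tau/\log2$ and $\kappa_1(1/4)=1$. So $\tau_\kappa$ is well defined.

Fix $\tau\in(\tau_\kappa,1/4)$. Every $v\in[\tau nL,U/2]$ is $\tau$-interior, and $\min\Psi_v$ increases with $v$ on this interval. By the law of large numbers, its value at $v=\tau nL$ is $(\kappa_1(\tau)\log2+o(1))n$. So $\Lambda$ is exponentially large throughout the interval, and Theorem~\ref{thm:eve} shows that all its integers are subset sums.

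If $0<\tau<\tau_\kappa$, take $a=a(\tau)$. At most $e^{a\tau n}Z_n=2^{(\kappa_1(\tau)+o(1))n}=o(L)$ subsets have sum below $\tau nL$. Now let $\tau\to\tau_\kappa$ in both statements, and use $U=(\frac12+o(1))nL$ and the symmetry $v\mapsto U-v$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:part}]
(i) Perfect partitions correspond to the targets $v=(\lfloor U/2\rfloor,\nu)$ and $v=(\lceil U/2\rceil,\nu)$. By the law of large numbers for support functions, $\mathcal Z/n$ converges in probability, in Hausdorff distance, to the convex set
\[
\{(s,r):0\le r\le1,\ r^2/2\le s\le r-r^2/2\}.
\]
The point $\tilde v/n$ tends to $(1/4,(1+\omega)/2)$, which lies in the interior of this set because $0\le\omega<\sqrt2-1$. So, with probability tending to one, $v$ is $\eta$-interior for some fixed $\eta>0$.

Uniformly on compact sets and in probability,
\[
\frac1n\Psi_v(2\zeta,2\xi)\to\omega\xi+\int_0^1\log\big(2\cosh(\zeta t+\xi)\big)\,dt .
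\]
The limit equals $\log2$ at the origin and is at least $2\eta|(\zeta,\xi)|$, so $\kappa_c(\omega)>0$. Since $|a_v|\le1/\eta$, we get $\Lambda(v)=2^{(\kappa_c(\omega)-\kappa+o(1))n}$. Theorem~\ref{thm:steve} now gives (i).

(ii) The lower bound is quoted from \cite[Theorem C(a)]{BCMP}. For the upper bound, fix $0<\kappa'<\kappa_c(\omega)$, and put $P=\lfloor L2^{-\kappa'n}\rfloor$ and $L'=\lfloor L/P\rfloor$. With probability at least $1-nP/L$, all weights are at most $PL'$. Given this event, the integers $\lceil u_l/P\rceil$ are independent and uniform on $\{1,\dots,L'\}$. By (i), with probability tending to one they admit a perfect partition with the prescribed sizes. For the original weights, this partition has discrepancy at most $(n+1)P$. Let $\kappa'$ increase to $\kappa_c(\omega)$.
\end{proof}

\end{document}
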